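Claude

*Autonomous unpublished manuscript*

*Research Note*

# Limits of total unimodularity in cost-based abduction

## Abstract

Santos and Santos traced the success of linear programming on cost-based abduction to total unimodularity. We show that auxiliary variables cannot extend this account, at polynomial size, to all graphs that linear programming solves. For infinitely many $N$, we construct an $N$-node AND/OR graph whose linear relaxation has an integral optimum for every nonnegative cost function. Yet any fixed totally unimodular system with integer data that gives its optimal values, under a linear translation of the costs, has $2^{\Omega(N)}$ inequalities. This is optimal up to the constant in the exponent. When the right-hand side and the translation may be arbitrary reals, we prove a bound of $2^{N^{1/6-o(1)}}$ for a denser family.

## 1. Introduction

In cost-based abduction [4,15], one seeks the cheapest set of hypotheses from which the evidence can be proved. The rules are stored in a weighted AND/OR directed acyclic graph, or WAODAG. Although the problem is NP-hard, its linear programming relaxation often has an integral optimum. Santos and Santos [16] found a structural reason: if the graph is *parity-balanced*, the constraint matrix is totally unimodular.

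Parity-balance depends on how the rules are written. One might therefore hope that a graph solved by linear programming for all costs can always be rewritten, perhaps with extra nodes, as a parity-balanced graph of moderate size. More generously, one might allow any totally unimodular system in any auxiliary variables.

We show that this fails as badly as possible for systems with integer data. Our examples add one hypothesis, which explains all the evidence, to a parity-balanced graph. Linear programming still solves them for all costs. However, an integer totally unimodular reformulation needs $2^{\Omega(N)}$ inequalities, where $N$ is the number of nodes (Theorem 2.12). Listing all explanations takes at most $2^N+2$. For reformulations with arbitrary real data, a different argument gives $2^{N^{1/6-o(1)}}$ on a denser family (Theorem 2.14).

Lower bounds on general linear formulations [5,14] cannot give such results, since our examples have small linear programs. The closest work is that of Fiorini and Pashkovich [6]. They showed that uncapacitated flow formulations of the $n\times n$ assignment problem have size $\Omega(2^n/\sqrt n)$. Related bounds hold for tropical circuits [7,8]. These bounds do not extend to totally unimodular systems, because the assignment problem is itself such a system. Fiorini and Pashkovich asked for bounds with capacities, and for bounds exponential in the dimension. Both of our theorems cover capacitated flows, and the one for integer data is exponential in the dimension.

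## 2. Reformulation

As in [16], we work with binary graphs.

**Definition 2.1.** A WAODAG $W$ is a directed acyclic graph with a set $S$ of *evidence nodes* and nonnegative node costs. The nodes without parents form the set $H$ of *hypotheses*. Every other node has two parents and is labelled AND or OR. An *explanation* is a set of nodes that contains $S$, both parents of each of its AND-nodes, and a parent of each of its OR-nodes. Its cost is the sum of the costs of its nodes.

The relaxation $L(W)$ has a variable $0\le x_q\le1$ for each node $q$, with $x_q=1$ for $q\in S$. If $q$ has parents $p,p'$, it requires $x_q\le x_p$ and $x_q\le x_{p'}$ for an AND-node, and $x_q\le x_p+x_{p'}$ for an OR-node.

We call $W$ *parity-balanced* if every undirected simple cycle has an even number of OR-nodes at which it uses both parent edges. The matrix of $L(W)$ is then *totally unimodular* (TU), meaning that all its square subdeterminants are $0$ or $\pm1$ [16, Theorem 2.9]. We also use the Hoffman–Kruskal theorem: if $A$ is TU and $b$ is integral, every nonempty face of $\{z: Az\le b\}$ contains an integer point [17, Chapter 19].

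**Notation.** For $c\in\mathbb R^H_{\ge0}$, let $\operatorname{opt}(c)$ be the least cost of an explanation when the hypotheses have costs $c$ and all other nodes are free.

**Definition 2.2.** A *TU reformulation* of $W$ consists of a TU matrix $A$, a real matrix $B$ and real vectors $b,\beta$ such that

$$\operatorname{opt}(c)=\min\{c\cdot(Bz+\beta): Az\le b\}\qquad\text{for all }c\in\mathbb R^H_{\ge0}. \tag{1}$$

Its *size* is the number of rows of $A$. It is *integral* if $B$, $b$ and $\beta$ are integral.

Only the optimal values must agree, and the entries of $B$, $b$ and $\beta$ may be arbitrarily large. Every WAODAG with $N$ nodes has an integral TU reformulation of size at most $2^N+2$: take one nonnegative variable per explanation and require their sum to be $1$.

For our examples, think of senders and receivers joined by cables. A broken cable raises an alarm at both of its ends. A power failure raises every alarm. The evidence is that all alarms are on.

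**Definition 2.3.** Let $\Gamma=(S,F)$ be a simple $d$-regular bipartite graph with $n$ vertices on each side, where $d\ge2$. The WAODAG $W_\Gamma$ has hypotheses $F\cup\{h\}$ and evidence $S$. For $v\in S$ with incident edges $f_1,\dots,f_d$:

1. $q_{v,1}$ denotes the hypothesis $f_1$;
2. $q_{v,i}$ is an OR-node with parents $q_{v,i-1}$ and $f_i$, for $2\le i\le d$;
3. $v$ is an OR-node with parents $q_{v,d}$ and $h$.

Let $W^0_\Gamma$ be obtained by deleting $h$ and $S$ and taking the nodes $q_{v,d}$ as evidence.

Thus $W_\Gamma$ has $N=3dn+1$ nodes, and $W_\Gamma^0$ is the problem left when $h$ is clamped to false.

**Proposition 2.4.** *$W^0_\Gamma$ is parity-balanced, and $L(W_\Gamma)$ has an integral optimum for all nonnegative node costs.*

**Proof.** A simple cycle of $W_\Gamma^0$ alternates between hypotheses and segments of the chains $q_{v,2},\dots,q_{v,d}$. In each segment, it uses both parent edges only at the node of highest index. Consecutive segments belong to opposite sides of $\Gamma$, so their number is even.

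Now let $x$ be feasible for $L(W_\Gamma)$, and put $\lambda=1-x_h$. If $\lambda=0$, then $x$ dominates the explanation $S\cup\{h\}$. Otherwise, $y_q=\min(1,x_q/\lambda)$ is feasible for $L(W^0_\Gamma)$ and hence is a convex combination of its explanations. Adding $S$ turns these into explanations of $W_\Gamma$. The vector $x$ dominates their combination, taken with weight $\lambda$, plus $S\cup\{h\}$, taken with weight $1-\lambda$. So some explanation costs no more than $x$. □

We will examine a reformulation near the point representing the power failure. There, the right-hand side $b$ plays no role.

**Notation.** Write $\deg_v x=\sum_{f\in F:\,v\in f}x_f$. The incidence vector of a perfect matching $\sigma$ of $\Gamma$ is $\chi^\sigma$.

**Lemma 2.5.** *Suppose that $W_\Gamma$ has a TU reformulation of size $m$. Then there are a TU matrix with columns $a_e$ $(e\in E,\ |E|\le m)$ and kernel $K$, and vectors $\pi_e\in\mathbb R^F_{\ge0}$, such that $\pi(\xi)=\sum_e\xi_e\pi_e$ satisfies:*

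1. *For each $\xi\in K$, $\deg_v\pi(\xi)$ is the same for all $v\in S$.*
2. *For each perfect matching $\sigma$, some nonnegative $\xi^\sigma\in K$ has $\pi(\xi^\sigma)=\chi^\sigma$.*

*If the reformulation is integral, all $\pi_e$ and $\xi^\sigma$ can be taken integral.*

**Proof.** Let $Q=\{z:Az\le b\}$. In $\mathbb R^{F\cup\{h\}}$, let $x^h=(0,1)$ and $x^\sigma=(\chi^\sigma,0)$.

**Claim.** *Every $x=Bz+\beta$ with $z\in Q$ satisfies*

$$x\ge0,\qquad \deg_v x+x_h\ge1\quad(v\in S). \tag{2}$$

*Moreover, $x^h$ and each $x^\sigma$ are images of points $z^h,z^\sigma\in Q$, which can be taken integral if $b$ is.*

To get (2), apply (1) to the unit vectors, and to the costs that are $1$ on $h$ and the edges at $v$ and $0$ elsewhere. Summing (2) over one side of $\Gamma$ gives $\sum_f x_f+nx_h\ge n$.

If all hypotheses cost $1$, then $\operatorname{opt}(c)\le1$, and these inequalities force an optimal $z$ to have image $x^h$. Next give cost $1$ to the edges of $\sigma$, cost $2$ to the other edges, and cost $n+1$ to $h$. Then $\operatorname{opt}(c)\le n$, and the inequalities force the image $x^\sigma$. The optimal sets are faces of $Q$, which proves the claim.

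Let $I$ index the rows of $A$ that are tight at $z^h$. If $A_Iy\le0$, then $z^h+ty\in Q$ for small $t>0$. By (2), the linear forms

$$B_fy\quad(f\in F),\qquad g_v(y)=\deg_v(By)+B_hy\quad(v\in S)$$

are nonnegative on all such $y$. As in [6], Farkas' lemma gives nonnegative coefficients with

$$B_f=-\sum_{i\in I}\pi_{if}A_i,\qquad g_v=-\sum_{i\in I}\gamma_{iv}A_i .$$

If $B$ is integral, the $\pi_{if}$ can be taken integral by the Hoffman–Kruskal theorem.

Let $J$ consist of the $i\in I$ with $\gamma_{iv}>0$ for some $v$. Put

$$E=I\setminus J,\qquad \pi_e=(\pi_{ef})_{f\in F},\qquad K=\{-A_Ey: A_Jy=0\}.$$

The space $K$ arises from the column space of a TU matrix by requiring some coordinates to vanish and deleting coordinates. Every such space is the kernel of a TU matrix [19].

If $A_Jy=0$ and $\xi=-A_Ey$, then $\pi(\xi)_f=B_fy$ and $g_v(y)=0$. Hence $\deg_v\pi(\xi)=-B_hy$ for every $v$, proving the first property.

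For the second, take $y=z^\sigma-z^h$. Then $A_Iy\le0$ and $g_v(y)=0$ for all $v$, which forces $A_Jy=0$. So $\xi^\sigma=-A_Ey$ is as required. □

We first treat integral reformulations, with $\Gamma$ an expander.

**Notation.** Fix $\varepsilon=1/50$, $\eta=1/200$ and $\rho=0.98^n$. For $U\subseteq S$, let $\mu(U)=|U|/(2n)$. Call $U$ *small* if $\mu(U)\le\varepsilon$, and *medium* if neither $U$ nor $S\setminus U$ is small. Call $U$ *$\sigma$-closed* if no edge of $\sigma$ leaves it.

**Definition 2.6.** $\Gamma$ is *expanding* if $d\ge160000$ and every $U\subseteq S$ contains at most $(\mu(U)^2+\eta\mu(U))\,dn$ edges.

By the expander mixing lemma, the edge condition holds when the second adjacency eigenvalue is at most $\eta d$. For a prime $p\equiv1\pmod4$, Lubotzky, Phillips and Sarnak [11] construct infinitely many simple bipartite $(p+1)$-regular graphs with second eigenvalue at most $2\sqrt p$. Fixing $p>160000$ gives an infinite expanding family of constant degree.

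Through Theorem 2.12, $\Gamma$ is expanding and $\sigma$ is a uniformly random perfect matching.

**Lemma 2.7.** *For $F'\subseteq F$,*

$$\Pr[\sigma\subseteq F']\le\left(\frac{|F'|}{dn}+\eta\right)^n.$$

*In particular, a fixed medium set is $\sigma$-closed with probability at most $\rho$.*

**Proof.** We use two classical bounds [10, Chapters 11 and 12]. By the Egorychev–Falikman theorem, $\Gamma$ has at least $n!(d/n)^n\ge(d/\mathrm e)^n$ perfect matchings. By Brégman's theorem, a subgraph with positive degrees $r_1,\dots,r_n$ on one side has at most $\prod_i(r_i!)^{1/r_i}$.

Since $r!\le \mathrm e\sqrt r\,(r/\mathrm e)^r$, and $\mathrm e^t\le1+2t$ on $[0,1]$, we have

$$(r!)^{1/r}\le\frac{r+2+\ln r}{\mathrm e}\le\frac{r+\eta d}{\mathrm e}\qquad(1\le r\le d).$$

The arithmetic–geometric mean inequality now gives the first statement.

For the second, let $F'$ consist of the edges inside the set or inside its complement. Then $|F'|/(dn)+\eta\le1-2\varepsilon(1-\varepsilon)+2\eta<0.98$. □

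The next lemma is the main counting step. Its idea of revealing a few random positions to confine the others is suggested by the work of Palmer and Pálvölgyi on stable matchings [13].

**Lemma 2.8.** *Let $U_1,\dots,U_\ell$ be small sets. Call $T:S\to\{1,\dots,\ell\}$ a schedule if*

1. *$v\in U_{T(v)}$ for every $v$, and*
2. *for each $t$, the sign of $T(v)-t$ (negative, zero or positive) is the same for all $v\in U_t$.*

*The probability that some schedule has $T(u)=T(v)$ for all $uv\in\sigma$ is at most $\ell^{50}\rho$.*

**Proof.** Fix such a matching $\sigma$ and schedule $T$. We construct a short record that determines a sparse subgraph containing $\sigma$.

Each $T^{-1}(t)$ is small. Split $\{1,\dots,\ell\}$ into consecutive intervals, ending each as soon as its preimage under $T$ is no longer small. There are at most $50$ intervals, and each preimage has $\mu\le2\varepsilon$. Let $g(t)$ be the number of the interval containing $t$.

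For a set $R\subseteq S$ to be chosen, the *record* consists of the intervals, the set $R$, and the values $g(T(u))$ for $u\in R$. Make the following definitions, which depend only on the record:

- $t$ is *early* if some $u\in U_t\cap R$ has $g(T(u))>g(t)$.
- $t$ is *late* if some $u\in U_t\cap R$ has $g(T(u))<g(t)$.
- $t$ is *open for $v$* if $v\in U_t$ and, among the indices $t'$ with $v\in U_{t'}$, all early ones are below $t$ and all late ones are above $t$.
- $F'$ is the set of edges $uv\in F$ for which some $t$ is open for both $u$ and $v$.

By the second schedule condition, $T(v)$ is open for $v$. Hence $\sigma\subseteq F'$.

Let $X_v$ be the set of all $u$ such that $u\in U_t$ and $g(T(u))\ne g(t)$ for some $t$ open for $v$.

**Claim.** *If $R$ contains each vertex independently with probability $\varepsilon$, then $\mathbb E|X_v|\le2/\varepsilon$.*

The index $t=T(v)$ contributes nothing to $X_v$. Consider all pairs $(u,t)$ with $t>T(v)$, $u,v\in U_t$ and $g(T(u))\ne g(t)$. In each of them $T(u)<t$, so $g(T(u))<g(t)$. List the vertices $u$ occurring in these pairs in order of their least index $t_u$. This list does not depend on $R$.

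If a listed vertex $u$ lies in $R$, then $t_u$ is late, and no $t\ge t_u$ is open for $v$. Thus indices above $T(v)$ contribute only vertices from the longest initial part of the list that avoids $R$. Its expected length is at most $\sum_{i\ge1}(1-\varepsilon)^i<1/\varepsilon$. Indices below $T(v)$ are symmetric, which proves the claim.

By Markov's inequality, we can choose $R$ with

$$|R|\le6\varepsilon n,\qquad \sum_v|X_v|\le 12n/\varepsilon=600n .$$

If $uv\in F'$ and $g(T(u))\ne g(T(v))$, then $u\in X_v$ or $v\in X_u$. There are at most $600n$ such edges. Every other edge of $F'$ lies inside the preimage of an interval. By expansion, there are at most $(2\varepsilon+\eta)dn$ of those. Therefore

$$\frac{|F'|}{dn}+\eta\le2\varepsilon+2\eta+\frac{600}{d}<0.06 .$$

There are at most $\ell^{50}\,4^n\,50^{6\varepsilon n}\le\ell^{50}8^n$ records. By Lemma 2.7, the probability in question is at most $\ell^{50}0.48^n\le\ell^{50}\rho$. □

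To apply this to arbitrary TU matrices, we use matroids [12]. A *cycle* of a binary matroid is a set of columns summing to zero over $\mathrm{GF}(2)$. The matroid of a TU matrix is called *regular*, and it is the same over $\mathbb R$ and $\mathrm{GF}(2)$. The cycles of a *graphic* matroid are the even-degree edge sets of a graph. Those of a *cographic* matroid are the cuts of a graph.

**Theorem 2.9** (Seymour [18]). *Let $M$ be a regular matroid with $m>10$ elements that is neither graphic nor cographic. Then there are regular matroids $M_1,M_2$ on sets $E_1,E_2$, each with fewer than $m$ elements, such that for $Z=E_1\cap E_2$:*

1. *In both matroids, $Z$ is empty, a single non-loop element, or a three-element circuit, and it contains no cocircuit.*
2. *$M$ has ground set $E_1\triangle E_2$. Its cycles are the sets $C_1\triangle C_2$, where $C_i$ is a cycle of $M_i$ and $C_1\cap Z=C_2\cap Z$.*

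In particular, $|E_1|+|E_2|\le m+6$.

**Definition 2.10.** A *labelling* of a binary matroid gives each element $e$ a set $U_e\subseteq S$, so that $U(C)\in\{\emptyset,S\}$ for every cycle $C$. Here $U(C)$ is the symmetric difference of the labels in $C$. A cycle *generates* $\sigma$ if its labels are small, $\sigma$-closed and pairwise disjoint, and cover $S$.

**Lemma 2.11.** *In a labelled regular matroid $M$ with $m$ elements, the probability that some cycle generates $\sigma$ is at most $\varphi(m)\rho$, where $\varphi(m)=\max(m-6,0)^{60}$.*

**Proof.** We use induction on $m$. Fewer than $50$ small sets cannot cover $S$, so assume $m\ge50$. Then $2m^2\le m^{51}\le\varphi(m)$.

**Claim.** *If $M$ is graphic, the probability is at most $2m^2\rho$.*

This is the counting argument of [6,8]. Split a generating cycle into circuits. One of them has a nonempty label. Its labels are disjoint, so they must cover $S$. Walk along it until the union of the labels first ceases to be small. This gives a path $P$ for which $U(P)$ is medium and $\sigma$-closed.

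Two paths with the same ends differ by a cycle, so the ends determine $U(P)$ up to complement. There are at most $2m^2$ pairs of ends, and Lemma 2.7 proves the claim.

**Claim.** *If $M$ is cographic, the probability is at most $m^{51}\rho$.*

Choose a generating cut for each generated matching. Let $D_v=\{e:v\in U_e\}$, so that each chosen cut meets each $D_v$ exactly once. Fix $v_0\in S$, and divide the matchings into at most $m$ classes according to the edge in which their cuts meet $D_{v_0}$.

Consider one class, with edge $e_0=ab$. Let $I_\sigma$ be the side of the cut for $\sigma$ that contains $a$. For each $v$, we define an $a$–$b$ path $P_v$. If $e_0\in D_v$, let $P_v$ be the edge $e_0$. Otherwise, apply the labelling condition to the cuts around single nodes. It shows that $D_v\triangle D_{v_0}$ has even degrees. This set contains $e_0$, so it contains an $a$–$b$ path $P_v$ avoiding $e_0$.

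For every $\sigma$ in the class, $P_v$ must cross the cut, and can do so only at the unique cut edge in $D_v$. Hence $I_\sigma$ meets $P_v$ in an initial segment.

Call an edge *used* if it has a nonempty label and lies in a chosen cut of the class. Every used edge in $D_v$ lies on $P_v$. For a node $z$, let $w(z)$ count the matchings of the class with $z\notin I_\sigma$. Along $P_v$, the function $w$ never decreases, and it strictly increases across each used edge.

Number the used edges $e_1,\dots,e_\ell$ by the smaller value of $w$ at their ends, breaking ties arbitrarily. For every $v$, the used edges in $D_v$ then occur along $P_v$ in this order.

Given $\sigma$, let $e_{T(v)}$ be its cut edge in $D_v$. For $v\in U_{e_t}$, we have $t<T(v)$, $t=T(v)$ or $t>T(v)$ according as $e_t$ has two, one or no ends in $I_\sigma$. This does not depend on $v$, so $T$ is a schedule for the small sets $U_{e_1},\dots,U_{e_\ell}$. Since the labels in the cut are $\sigma$-closed, $T(u)=T(v)$ for $uv\in\sigma$. Lemma 2.8 bounds the probability of the class by $m^{50}\rho$, proving the claim.

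In the remaining case, take $M_1,M_2,Z$ from Theorem 2.9. Call $C_i\cap Z$ the *trace* of a cycle $C_i$ of $M_i$. As $Z$ contains no cocircuit, every subset of $Z$ is a trace in both matroids. Two cycles of $M_2$ with the same trace differ by a cycle of $M$. Thus the trace of $C_2$ determines $U(C_2\setminus Z)$ up to complement, and this dependence respects symmetric differences.

Label $M_1$ as follows. Elements outside $Z$ keep their labels. Each $t\in Z$ receives the smaller of the two complementary sets determined by the trace $\{t\}$ in $M_2$, with ties broken arbitrarily. If $C_1$ and $C_2$ have the same trace, the labels of $C_1$ now have symmetric difference $U(C_1\triangle C_2)$, up to complement. So this is a labelling. Label $M_2$ in the same way.

Suppose that $C_1\triangle C_2$ generates $\sigma$. If $|Z|=3$, we may replace both $C_i$ by $C_i\triangle Z$. We can therefore assume that the trace has at most one element. The sets $Y_i=U(C_i\setminus Z)$ are $\sigma$-closed and partition $S$. There are two cases.

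*Case 1: $Y_2$ is medium.* Then the trace is some $\{t\}$, and the label of $t$ in $M_1$ is medium and $\sigma$-closed. This has probability at most $3\rho$.

*Case 2: one of the sets, say $Y_2$, is small.* If the trace is empty, then $Y_2=\emptyset$. If it is $\{t\}$, then $Y_2$ is the label of $t$ in $M_1$. Either way, $C_1$ generates $\sigma$ in $M_1$.

By induction, the total probability is at most $(r_1^{60}+r_2^{60}+3)\rho$, where $r_i=\max(|E_i|-6,0)$. Either both $r_i$ are positive and $r_1+r_2\le m-6$, or one is zero and the other is at most $m-7$. In both cases $r_1^{60}+r_2^{60}+3\le\varphi(m)$. □

**Theorem 2.12.** *If $\Gamma$ is expanding, every integral TU reformulation of $W_\Gamma$ has size at least $2^{n/2100}$. For an expanding family of constant degree, the least size of such a reformulation is therefore $2^{\Theta(N)}$.*

**Proof.** Apply Lemma 2.5 to an integral reformulation of size $m$. Let $M$ be the matroid of the columns $a_e$. Each circuit of a TU matrix supports a kernel vector with entries $\pm1$. Hence the cycles of $M$ are exactly the integer vectors of $K$ reduced modulo $2$. By the first property in Lemma 2.5,

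$$U_e=\{v\in S:\deg_v\pi_e\text{ is odd}\}$$

defines a labelling.

For a perfect matching $\sigma$, let $C$ be the cycle $\{e:\xi^\sigma_e\text{ is odd}\}$. The equation $\sum_e\xi^\sigma_e\pi_e=\chi^\sigma$ holds in nonnegative integers. Its nonzero terms therefore have $\xi_e^\sigma=1$, and their vectors $\pi_e$ partition $\sigma$ into submatchings. So the labels in $C$ are $\sigma$-closed, are disjoint, and cover $S$. If they are all small, $C$ generates $\sigma$.

Otherwise, $\sigma$ contains a matching $\pi_e$ with more than $\varepsilon n$ edges. For each $e$ such that $\pi_e$ is a matching of this size, fix $\lfloor\varepsilon n\rfloor+1$ of its edges in advance. Their ends form a medium set, which is $\sigma$-closed whenever $\sigma$ contains $\pi_e$. This case thus has probability at most $m\rho$.

By Lemma 2.11, $1\le(m^{60}+m)\rho$. Hence $2m^{60}\ge(50/49)^n$. Since $n\ge d\ge160000$, this gives $m\ge2^{n/2100}$. □

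With real data, the vectors $\pi_e$ need not partition a matching, and the preceding proof does not apply. Instead, we turn a reformulation into a *monotone circuit*, that is, a Boolean circuit with constants and two-input AND and OR gates.

**Notation.** Given vectors $a_e$, the *signed elements* $+e$ and $-e$ stand for $a_e$ and $-a_e$. For a set $Y$ of signed elements, $\operatorname{cl}(Y)$ consists of the signed elements whose vectors lie in the convex cone generated by $Y$.

**Lemma 2.13.** *If $m$ real vectors represent a regular matroid, the map $Y\mapsto\operatorname{cl}(Y)$ has a monotone circuit with $O(m^4)$ gates.*

**Proof.** Two real representations of a binary matroid differ only by a linear isomorphism and nonzero scalings of the vectors [12, Section 6.6]. Such changes at most exchange $+e$ and $-e$ for some elements. We may therefore choose the representation.

For a graphic matroid, use a directed incidence matrix. Each output is then a reachability question in the arcs of $Y$. Transitive closure answers all of them with $O(m^3)$ gates.

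For a cographic matroid, choose vectors whose linear dependencies are the potential differences $\xi_{uv}=p(v)-p(u)$ on a directed graph. Then $+e\in\operatorname{cl}(Y)$ exactly when $+e\in Y$, or some potential has $\xi_e<0$ and, for all $e'\ne e$,

$$\xi_{e'}\le0\ \text{ if }{+e'}\notin Y,\qquad \xi_{e'}\ge0\ \text{ if }{-e'}\notin Y.$$

Such a potential exists unless a chain of these weak inequalities implies $\xi_e\ge0$. This is the negation of a reachability question in the negated inputs. By De Morgan's laws, it has a monotone circuit of size $O(m^3)$. The output $-e$ is symmetric, so $O(m^4)$ gates suffice in all.

Matroids with at most ten elements need only constantly many gates. In the remaining case, take $M_1,M_2,Z$ from Theorem 2.9, with $|E_2|\le|E_1|$. After rescaling, place real representations of $M_1$ and $M_2$ in one space so that they agree on $Z$ and their spans meet exactly in $\Pi=\operatorname{span}Z$.

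**Claim.** *For a set $Y$ of signed elements of one $M_i$, both $\operatorname{span}(Y)\cap\Pi$ and $\operatorname{cone}(Y)\cap\Pi$ are generated by the signed elements of $Z$ that they contain.*

Only $|Z|=3$ needs proof. Suppose that $\operatorname{span}(Y)\cap\Pi$ is a line containing no element of $Z$, with $Y$ minimal. Contracting all but one element of $Y$ leaves four pairwise nonparallel vectors in a plane. This is impossible in a binary matroid.

For the cone, Carathéodory's theorem lets us assume that $Y$ is independent. An extreme ray of $\operatorname{cone}(Y)\cap\Pi$ is generated by a strictly positive combination of some $Y'\subseteq Y$. Extremality forces $\operatorname{span}(Y')\cap\Pi$ to be a line, which contains an element of $Z$ by the first part. This proves the claim.

It follows that a union of independent subsets of $E_1\setminus Z$ and $E_2\setminus Z$ is dependent exactly when both span a common element of $Z$. The same criterion holds over $\mathrm{GF}(2)$. So the vectors outside $Z$ do represent $M$.

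Now split the input as $Y=Y_1\cup Y_2$. Writing $\operatorname{cl}_i$ for the map of $M_i$, compute

$$Z'=\operatorname{cl}_2(Y_2)\cap\pm Z,\qquad Y'=\operatorname{cl}_1(Y_1\cup Z'),\qquad Y''=\operatorname{cl}_2\bigl(Y_2\cup(Y'\cap\pm Z)\bigr).$$

Every signed element produced lies in $\operatorname{cone}(Y)$. Conversely, suppose that a signed element of $M_1$ equals $y_1+y_2$ with $y_i\in\operatorname{cone}(Y_i)$. Then $y_2\in\Pi$, so $y_2\in\operatorname{cone}(Z')$ by the claim, and the element lies in $Y'$. The same reasoning applies to $M_2$ and $Y''$, since $Y'\supseteq\operatorname{cl}_1(Y_1)$. Thus $\operatorname{cl}(Y)=(Y'\cup Y'')\setminus\pm Z$.

The larger part is used once and the smaller part twice, an asymmetry also exploited by Aprile and Fiorini [1]. Put $r_i=\max(|E_i|-6,1)$. Then $r_2\le r_1$ and $r_1+r_2\le m-6$, so $r_1^4+2r_2^4\le(m-6)^4$. Induction gives at most $\kappa\max(m-6,1)^4$ gates for an absolute constant $\kappa$. □

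Cavalar et al. [3, Theorem 1] proved that monotone circuits deciding whether a subgraph of $K_{n,n}$ has a perfect matching need $2^{n^{1/3-o(1)}}$ gates.

**Theorem 2.14.** *Let $\Gamma=K_{n,n}$, so that $N=3n^2+1$. A TU reformulation of $W_\Gamma$ of size $m$, with arbitrary real data, yields a monotone circuit of size $O(m^4+mn^2)$ for bipartite perfect matching. Hence $m\ge2^{N^{1/6-o(1)}}$.*

**Proof.** Apply Lemma 2.5. Given $F'\subseteq F$, let $Y$ consist of the signed elements $+e$ for which $\pi_e$ is supported in $F'$. This takes $O(mn^2)$ AND gates. Accept if some $e$ with $\pi_e\ne0$ has $+e\in Y$ and $-e\in\operatorname{cl}(Y)$. By Lemma 2.13, the circuit has the stated size.

If $F'$ contains a perfect matching $\sigma$, then $\xi^\sigma$ is a nonnegative dependency supported in $Y$. It is positive on some $e$ with $\pi_e\ne0$, so the circuit accepts.

Conversely, acceptance gives a nonnegative $\xi\in K$ such that $\pi(\xi)$ is nonzero and supported in $F'$. All degrees of $\pi(\xi)$ are equal, so it is a positive multiple of a doubly stochastic matrix. By Birkhoff's theorem, $F'$ contains a perfect matching. □

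Any stronger circuit bound carries over. In particular, the more recent bound $2^{\Omega(\sqrt n)}$ for matching, quoted in [9, Eq. (2)], gives $m\ge2^{\Omega(N^{1/4})}$.

We now return to rewriting a graph.

**Corollary 2.15.** *Let $W'$ be a parity-balanced WAODAG whose node costs are fixed nonnegative linear combinations of the hypothesis costs $c$ of $W_\Gamma$. Suppose that the two graphs have equal optimal cost for all $c\ge0$.*

1. *If the coefficients are integers and $\Gamma$ belongs to an expanding family of constant degree, $W'$ has $2^{\Omega(N)}$ nodes.*
2. *If the coefficients are arbitrary and $\Gamma=K_{n,n}$, $W'$ has at least $2^{N^{1/6-o(1)}}$ nodes.*

**Proof.** The system $L(W')$ is a TU reformulation of $W_\Gamma$ with a bounded number of rows per node. In the first case it is integral. □

Finally, the proof of Lemma 2.5 uses (1) only to establish its Claim. That Claim also holds whenever $z\mapsto Bz+\beta$ maps $Q$ onto the pyramid

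$$\operatorname{conv}\bigl(\{x^h\}\cup\{x^\sigma:\sigma\text{ a perfect matching of }\Gamma\}\bigr),$$

because the preimage of a vertex is a face. Both lower bounds therefore hold, under the same assumptions, for TU formulations of this pyramid. Its base has a TU description of size $O(N)$. General linear formulations stay small when one takes the convex hull of two polytopes [2]. TU formulations need not, even when one of the two is a single point.

## 3. Conclusion

Adding one hypothesis to a parity-balanced graph can preserve the exactness of linear programming while ruling out every small totally unimodular description. For integer data, listing all explanations is then optimal up to the constant in the exponent.

The bounds concern a single system that serves all cost functions. They do not apply to subgraphs chosen after the costs are known, such as the partial WAODAGs of [16], or to branching: clamping $h$ solves our examples with two branches. We have not shown that the bound for real data is tight, and leave open whether it too can be raised to $2^{\Omega(N)}$.
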